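# THE EVALUATION COMPLEXITY OF APPROXIMATE ANNEALING ADAPTIVE SEARCH WITH GRAPHICAL SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based annealing replaces the Boltzmann distributions of a black-box objective by surrogates from a fixed family. We determine when the mere existence of good surrogates makes optimization tractable. Assume that at every temperature some unknown surrogate has importance weight at most $K$ on a fraction $1-\varepsilon$ of the Boltzmann mass, where $0<\varepsilon<1/2$ is fixed. For Markov random field surrogates on any graph, with $K$ and the dimension above constants depending on $\varepsilon$, the minimax number of function evaluations is $V^{\Theta(1)}$. Here $V$ counts the solutions that differ from a given one on at most $\lceil\log_2K\rceil$ connected sets of variables. For fixed $K$, binary Markov chains therefore give polynomial complexity, while ternary chains, balanced trees and grids give exponential complexity. Bayesian networks of unknown structure give polynomial complexity if each variable has boundedly many ancestors and descendants. The upper bounds come from a stochastic averaging algorithm that evaluates one solution per iteration and needs no annealing schedule. Only evaluations are counted, not internal computation.

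## 1 INTRODUCTION

Annealing Adaptive Search (AAS) samples from Boltzmann distributions at decreasing temperatures. On a large class of problems its iteration count is linear in the dimension (Romeijn and Smith 1994), but the required samples are generally unavailable. Model-based Annealing Random Search (MARS) samples instead from a surrogate fitted in Kullback-Leibler (KL) divergence (Hu and Hu 2011), in the manner of the cross-entropy method (Rubinstein and Kroese 2004). Hu and Wang (2011) added stochastic averaging and proved that the resulting algorithm, MARS-SA, converges on discrete domains with a constant sample size. Hu, Zhou, and Fan (2014) developed this approach further.

The proof of Hu and Wang never uses the quality of their product surrogates. It controls the importance weights through a uniform exploration component, and the resulting bound is of the order of the size of the solution space. This leaves the premise of the method untested. If the Boltzmann distributions do have good surrogates, can the optimum be found with few evaluations? And does the answer change when products are replaced by the chains and networks used in estimation of distribution algorithms (De Bonet, Isbell, and Viola 1997; Mühlenbein, Mahnig, and Ochoa Rodriguez 1999; Pelikan, Goldberg, and Cantú-Paz 1999)?

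The closest finite-time results that we know make different assumptions. Awasthi et al. (2025) obtain polynomial bounds for an annealing scheme under a learnability condition: the model fitted to samples must cover the target up to a polynomial factor. Hashimoto, Yadlowsky, and Duchi (2018) classify level sets and obtain bounds in terms of a disagreement coefficient. Dragomir, Portier, and Priser (2026) give rates for importance-weighted averaging on smooth continuous problems, with an exponent that deteriorates with the dimension. Here we assume only that a surrogate exists. It may miss almost half of the Boltzmann mass, and a part missed at one temperature may dominate at the next.

We answer both questions for all Markov random field families, up to a constant power of the evaluation count (Theorem 5). The answer is governed by the number of connected sets in the graph. It can be exponential even for a chain with linearly many parameters. The tolerance of one half cannot be improved. Under a bound $D$ on the KL error, the corresponding upper bound holds for every $D$. It is tight in the same sense for fixed alphabets once $D$ exceeds a constant multiple of the logarithm of the dimension (Corollary 6). Bayesian networks with boundedly many ancestors and descendants per variable have the same complexity as products, up to a constant power, even if their structure is unknown (Theorem 7).

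Two ideas drive the upper bounds. The first is to average only those samples whose importance weights can be certified, through their ranks, at all temperatures at once. Reciprocal ranks were used as temperature-free weights by Hesselbo and Stinchcombe (1995). The second is that two overlapping graphical surrogates differ, apart from a bounded likelihood ratio, by a few local changes. For Markov fields we prove this by swapping disagreement clusters between independent copies, a device of van den Berg (1993) also used by Houdayer (2001). The lower bounds use the hidden-optimum argument of black-box complexity (Droste, Jansen, and Wegener 2006).

Section 2 gives the setting and the algorithm, and Section 3 proves a finite-time bound. Section 4 treats graphical surrogates, Section 5 gives examples, and Section 6 concludes.

## 2 STOCHASTIC AVERAGING WITH SCREENING

We wish to maximize a deterministic function $H$ on $\mathbb X=\{0,\dots,m-1\}^n$, where $m\ge2$. No bound on the range of $H$ is assumed. Its Boltzmann distribution at inverse temperature $\beta\ge0$ is $g_\beta(x)\propto e^{\beta H(x)}$. We write $u$ for the uniform probability mass function (p.m.f.) and $\mathscr D(\cdot|\cdot)$ for KL divergence.

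Let $\mathscr P$ be a known family of strictly positive p.m.f.s. Call $H$ **$(K,\varepsilon)$-approximable** if for every $\beta\ge0$ there is $p\in\mathscr P$ with
$$g_\beta\{x:\ g_\beta(x)\le Kp(x)\}\ge1-\varepsilon. \tag{1}$$
Quantiles of the likelihood ratio govern the sample size of importance sampling (Chatterjee and Diaconis 2018), so (1) says that $p$ would be a useful proposal if it were known.

Let $Q(K,\varepsilon)$ be the least budget with which some randomized algorithm evaluates a maximizer of every $(K,\varepsilon)$-approximable $H$ with probability at least $1/2$. The minimum is over all adaptive algorithms.

Fix $K\ge2$, $0<\varepsilon<1/2$ and $0<\tau\le1/2-\varepsilon$, and put $K'=2000K/\tau^2$. The algorithm uses a *mutated version* $\tilde p_0$ of each $p_0\in\mathscr P$, a number $M\ge1$, and an integer $\ell$ satisfying two conditions.

**(C1)** If $p,p_0\in\mathscr P$ and $B\subseteq\mathbb X$ satisfy $\sum_x\min\{p(x),p_0(x)\}\ge1/K'$ and $p(B)\ge1/K'$, then the p.m.f. $\tilde p_0$ satisfies $\tilde p_0(B)\ge1/M$.

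**(C2)** The functions $\ln p$, $p\in\mathscr P$, lie in a union of at most $e^\ell$ linear spaces, each of dimension at most $\ell$. Also $\ell\ge\max\{\ell_0,\ 1+\ln|\mathbb X|,\ 1/\tau,\ \ln M\}$, where $\ell_0$ is a sufficiently large absolute constant.

Section 4 verifies these conditions. Set
$$\eta=\ell^{-3},\qquad a=\ell^{16},\qquad \alpha_k=\frac{\ell^5}{k+\ell^5-1},\qquad J=\lceil4/\tau\rceil .$$

**Screened MARS-SA**

**Step 0:** Set $\psi_1=u$, $S_0\equiv0$ and $k=1$.

**Step 1:** Put $c_k=\psi_1+\dots+\psi_k$. Draw $X_k$ from $\phi_k=c_k/k$ and evaluate $H(X_k)$.

**Step 2:** Define
$$N_k(h,z)=\sum_{j<k}I\{H(X_j)\ge h\}\min\Big\{1,\frac z{c_j(X_j)}\Big\},\qquad A_k=\{x:N_k(H(x),c_k(x))\ge a\},$$
and update
$$S_k(x)=(1-\alpha_k)S_{k-1}(x)+\alpha_k\frac{I\{x=X_k\in A_k\}}{\phi_k(x)}. \tag{2}$$

**Step 3:** If $S_k\equiv0$, set $\psi_{k+1}=u$. Otherwise, for $b\ge0$ put
$$w_b(x)=\frac{e^{bH(x)}}{\sum_yS_k(y)e^{bH(y)}},\qquad s_b=S_kw_b,\qquad F_b(p)=\{w_b\le6Kp\}.$$
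For each integer multiple of $\eta^2$ attained by $b\mapsto\mathscr D(s_b|s_0)$, take the smallest $b$ attaining it. For each such $b$, choose $p_1,\dots,p_J\in\mathscr P$ in turn, with $p_j$ maximizing $s_b\big(F_b(p_j)\setminus\bigcup_{i<j}F_b(p_i)\big)$. Let $\psi_{k+1}$ be $u/2$ plus one half of the average of all the resulting $\tilde p_j$.

**Step 4:** Increase $k$ by one and return to Step 1.

Steps 2 and 3 use $H$ only at evaluated solutions. Recursion (2) is the averaging recursion of Hu and Wang (2011), with the temperature factored out and a screening indicator inserted. A solution passes the screen when enough solutions at least as good have been seen, with those that were easier to sample discounted.

## 3 FINITE-TIME CONVERGENCE

Put $W=\lceil\ell^{37}M\rceil$ and $\bar k=(3\ell^4+1)W\le\ell^{42}M$, so that $1+\ln\bar k\le2\ell$. We use $\ell\ge\ell_0$ without comment. The *rank* of $x$ is $\operatorname{rk}(x)=|\{y:H(y)\ge H(x)\}|$. For all $\beta\ge0$,
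$$g_\beta(x)\le\frac1{\operatorname{rk}(x)},\qquad\sum_x\frac1{\operatorname{rk}(x)}\le\ell. \tag{3}$$
The sets $A_k$ increase with $k$, and each is determined before $X_k$ is drawn. The weights $\omega_{jk}=\alpha_j\prod_{i=j+1}^k(1-\alpha_i)$, $j\le k$, sum to one. Since $1-\alpha_i\ge((i-1)/i)^{\ell^5}$,
$$k^{-\ell^5-1}\le\omega_{jk}\le\ell^5/j. \tag{4}$$

The first lemma shows that the screen admits only safe solutions and does not reject well-explored ones.

**Lemma 1** With probability at least $1-e^{-\ell}/2$, the following hold for all $k\le\bar k$ and all $x$.

(a) If $x\in A_k$, then $\operatorname{rk}(x)c_k(x)\ge\ell^{14}$.

(b) Let $k'<k$ and $0<z\le c_{k'}(x)$. If at least $6ak/((k-k')z)$ solutions $y$ satisfy $H(y)\ge H(x)$ and $c_{k'}(y)\ge z$, then $x\in A_k$.

*Proof.* The summands of $N_k(h,z)$ lie in $[0,1]$, and their conditional means sum to
$$\bar N_k(h,z)=\sum_{j<k}\frac1j\sum_{y:H(y)\ge h}\min\{c_j(y),z\}.$$
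Hence $\exp(N_k-2\bar N_k)$ and $\exp(\bar N_k/2-N_k)$ are supermartingales. The maximal inequality and a union bound give, with the stated probability,
$$\bar N_k/2-\ell^2\le N_k\le2\bar N_k+\ell^2$$
for all $k$, all $h\in H(\mathbb X)$, and all $z=2^i$ with $i$ an integer and $|i|\le\ell^2$.

For (a), round $c_k(x)\in[1/|\mathbb X|,\bar k]$ up to a power of two. This gives $a\le8\ell\operatorname{rk}(x)c_k(x)+\ell^2$, which implies the claim.

In (b), the hypotheses force $1/|\mathbb X|\le z\le\bar k$. Round $z$ down to a power of two. The terms $k'\le j<k$ then contribute at least $3a$ to $\bar N_k$, so $N_k\ge a$. Since $N_k$ is nondecreasing in its second argument, $x\in A_k$. $\square$

Call $E$ a *test set* if it is the intersection of two sets of the form $\{g_\beta\le\lambda p\}$ with $\beta\ge0$, $\lambda>0$ and $p\in\mathscr P$. In particular, $\mathbb X$ is a test set.

**Lemma 2** With probability at least $1-e^{-\ell}$, the conclusions of Lemma 1 hold and, for all $k\le\bar k$, all $\beta\ge0$ and all test sets $E$,
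$$\Big|\sum_{x\in E}S_k(x)g_\beta(x)-\sum_{j\le k}\omega_{jk}\,g_\beta(A_j\cap E)\Big|\le\eta. \tag{5}$$

*Proof.* Each $g_\beta$ is a mixture of uniform distributions on sets $L=\{H\ge h\}$. It suffices to prove (5) with these in place of $g_\beta$.

Put $A_j'=A_j\cap\{\operatorname{rk}\cdot c_j\ge\ell^{14}\}$, which equals $A_j$ on the event of Lemma 1. For fixed $k,E,L$, let
$$Y_j=\omega_{jk}\frac{I\{X_j\in A_j'\cap E\cap L\}}{|L|\,\phi_j(X_j)}.$$
Since $\operatorname{rk}\le|L|$ on $L$, (4) gives $0\le Y_j\le\ell^{-9}$. The conditional means $\omega_{jk}|A_j'\cap E\cap L|/|L|$ sum to at most one, so the conditional variances sum to at most $\ell^{-9}$.

By Freedman (1975), a martingale starting at zero, with increments bounded by $\rho$ and total conditional variance at most $v$, exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2/(2v+2\rho\eta))$. Here this is at most $2e^{-\ell^3/4}$.

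A $d$-dimensional space of functions $f$ produces at most $(|\mathbb X|+1)^d$ sets $\{f\ge0\}$ (Devroye, Györfi, and Lugosi 1996, Chapter 13). Adjoin $H$ and the constants to each space in (C2). It follows that there are at most $e^{3\ell^2}$ triples $(k,E,L)$, and a union bound finishes the proof. $\square$

**Theorem 3** Assume (C1) and (C2), and let $H$ be $(K,\varepsilon)$-approximable. With probability at least $1-e^{-\ell}$, Screened MARS-SA evaluates a maximizer within $\bar k\le\ell^{42}M$ iterations. Moreover, for every $\beta\ge0$, the unconditional law of a draw from $s_\beta$ at iteration $\bar k$ is within $\varepsilon+2\tau$ of $g_\beta$ in total variation. (If $S_{\bar k}\equiv0$, the draw is arbitrary.)

The second assertion is an approximate implementation of the sampling step of AAS. The proof finds a stretch of iterations during which $A_k$ hardly grows. If this set missed too much Boltzmann mass at some temperature, one surrogate would cover parts of both it and its complement. Mutation would then force the set to grow.

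*Proof of Theorem 3:* We work on the event of Lemma 2.

**(i) The temperature grid.** Fix $k\le\bar k$ with $S_k\not\equiv0$. Since $\phi_j\ge u/2$, the total mass of $S_k$ is at most $2|\mathbb X|$. Its nonzero values are at least $k^{-\ell^5-1}$ by (4). Thus the continuous nondecreasing function $b\mapsto\mathscr D(s_b|s_0)$ is at most $3\ell^6$, and Step 3 uses at most $4\ell^{12}$ values of $b$. Every selected surrogate therefore satisfies
$$\psi_{k+1}\ge\ell^{-14}\tilde p_j. \tag{6}$$
For any $\beta$, the largest grid point $b\le\beta$ satisfies
$$\mathscr D(s_\beta|s_b)=\mathscr D(s_\beta|s_0)-\mathscr D(s_b|s_0)-b\,(E_{s_\beta}H-E_{s_b}H)\le\eta^2 .$$
Pinsker's inequality gives the first of the following bounds, and the other two follow from it:
$$\|s_\beta-s_b\|_{TV}\le\eta,\qquad s_b\{w_b>2w_\beta\}\le2\eta,\qquad s_\beta\{w_\beta>2w_b\}\le2\eta. \tag{7}$$

**(ii) A stretch with little growth.** By (3), there is $k_0=(3i+1)W$ with $0\le i<\ell^4$ such that $A:=A_{k_0}$ satisfies
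$$\sum_{x\in A_{k_0+3W}\setminus A}\frac1{\operatorname{rk}(x)}\le\eta. \tag{8}$$
For $k_0+W\le k\le\bar k$, the indices $j\le k_0$ have total weight $\prod_{i=k_0+1}^k(1-\alpha_i)\le e^{-\ell/5}\le\eta$. Combining this with (3), (5) and (8) gives, for all $\beta$ and all test sets $E$,
$$\Big|\sum_{x\in E}S_k(x)g_\beta(x)-g_\beta(A\cap E)\Big|\le3\eta,\qquad k_0+W\le k<k_0+2W. \tag{9}$$

We claim that
$$g_\beta(A^c)<\varepsilon+\tau\quad\text{for all }\beta\ge0. \tag{10}$$
Apply Lemma 1(b) with $k=W$, $k'=\lceil W/2\rceil$ and $z=W/(4|\mathbb X|)$. It shows that $A$ contains every solution of rank at least $\eta|\mathbb X|$, so $g_0(A^c)\le\eta$.

If (10) fails, continuity gives a $\beta$ for which $g:=g_\beta$ has $g(A^c)=\varepsilon+\tau\le1/2$. Take $p$ as in (1), and put $E_0=\{g\le Kp\}$. Then
$$g(E_0\cap A)\ge1-2\varepsilon-\tau\ge\tau,\qquad g(E_0\setminus A)\ge\tau. \tag{11}$$

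**(iii) A selected surrogate overlaps $p$.** Fix $k$ in the range of (9), and take $b$ as in (7). By (9), $\sum_xS_k(x)g(x)\in[1/3,1+3\eta]$. Hence $g/2\le w_\beta\le3g$, and $F_b(p)$ contains $E_0\cap\{w_b\le2w_\beta\}$. By (7), (9) and (11),
$$s_b(F_b(p))\ge\frac{\tau-3\eta}{1+3\eta}-3\eta\ge\frac\tau2.$$
The gains of the greedy selection in Step 3 are nonincreasing and sum to at most one. The selection therefore leaves at most $1/J\le\tau/4$ of this mass uncovered. So some selected $p_j$ satisfies
$$s_b(F_b(p)\cap F_b(p_j))\ge\frac\tau{4J}\ge\frac{\tau^2}{20}.$$
The part of this intersection where $w_\beta\le2w_b$ lies in the test set $E_1=\{g\le24K\min(p,p_j)\}$. By (7) and (9),
$$g(E_1)\ge\frac13\Big(\frac{\tau^2}{20}-3\eta\Big)-3\eta\ge\frac{\tau^2}{80}.$$
Thus $\sum_x\min\{p(x),p_j(x)\}\ge1/K'$.

Apply (C1) and (6), and sum over the $W$ values of $k$. With $c=c_{k_0+2W}$, we obtain
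$$c(B)\ge\ell^{23}\quad\text{whenever }p(B)\ge1/K'. \tag{12}$$

**(iv) The set must grow.** Let $\Gamma=\{x\in E_0\setminus A:c(x)\ge\ell^{23}g(x)\}$. The rest of $E_0\setminus A$ has $c$-mass below $\ell^{23}$. By (12), its $p$-mass is below $1/K'$, so its $g$-mass is at most $K/K'\le\tau/2$. Hence $g(\Gamma)\ge\tau/2$.

Let $\operatorname{rk}_\Gamma$ denote rank within $\Gamma$, and put
$$\Gamma'=\{x\in\Gamma:\operatorname{rk}_\Gamma(x)g(x)\ge\tau/(4\ell)\}.$$
Since $\sum_{x\in\Gamma}1/\operatorname{rk}_\Gamma(x)\le\ell$, we have $g(\Gamma')\ge\tau/4$.

For $x\in\Gamma'$, set $z=\ell^{23}g(x)$. Every $y\in\Gamma$ with $H(y)\ge H(x)$ has $c(y)\ge z$, and $\operatorname{rk}_\Gamma(x)z\ge\ell^{21}/4\ge24a\ell^4$. Lemma 1(b), with $k'=k_0+2W$ and $k=k_0+3W$, gives $x\in A_{k_0+3W}$. By (3), the left side of (8) is then at least $g(\Gamma')>\eta$. This contradiction proves (10).

**(v) Conclusion.** Letting $\beta\to\infty$ in (10) shows that $A$ contains a maximizer. By the definition of $A$, a solution at least as good has been evaluated.

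Next, (5) and (10) give $\sum_xS_{\bar k}(x)g_\beta(x)\ge\theta:=1-\varepsilon-\tau-2\eta$ on the event of Lemma 2. Unconditionally, $E[S_{\bar k}(x)]\le1$ by (2). Let $\mu(x)$ be the probability that this event holds and the draw equals $x$. Then $\theta\mu$ is dominated both by $g_\beta$ and by the law of the draw. Their total variation distance is therefore at most $1-\theta(1-e^{-\ell})\le\varepsilon+2\tau$. $\square$

## 4 COMPLEXITY OF GRAPHICAL SURROGATES

Condition (C1) concerns sets on which $p_0$ may have essentially no mass. The next lemma reaches such sets by embedding two independent samples as opposite vertices of a cube. We write $\bar v$ for the vertex opposite to $v\in\{0,1\}^t$.

**Lemma 4** Let $p,p_0$ be positive p.m.f.s and $f=\ln(p/p_0)$. Let $\Lambda\ge2$, and suppose that $\sum_x\min\{p(x),p_0(x)\}\ge1/\Lambda$ and $p(B)\ge1/\Lambda$. Let $\xi:\{0,1\}^t\to\mathbb X$ be a random map, with $t$ possibly random, and let $v$ be uniform on the cube given $\xi$. Assume:

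(a) $\xi(v)$ and $\xi(\bar v)$ are independent, each with law $p$;

(b) $f\circ\xi$ is always a sum of terms such that each cube coordinate shares terms with at most $\kappa$ other coordinates.

Put $R=\lceil200\cdot2^\kappa(\kappa^2+1)\ln\Lambda\rceil$. Suppose that a fixed set $B^+$ contains $\xi(v')$ whenever $v'$ is within Hamming distance $R$ of a vertex that $\xi$ maps into $B$. Then $p_0(B^+)\ge e^{-3R}$.

*Proof.* Write $F=f\circ\xi$. Let $d_i$ be the largest absolute change of $F$ caused by flipping coordinate $i$. Put $\sigma=\sum_i\min\{1,d_i^2\}$ and $\gamma=2^{-\kappa}/(20(\kappa^2+1))$. We first show that, given $\xi$,
$$\big(E_ve^{-F/2}\big)^2\le e^{-\gamma\sigma}E_ve^{-F}. \tag{13}$$

Join two coordinates when they share a term. The square of this graph can be colored with $\kappa^2+1$ colors. So there is a set $I$ of nonadjacent coordinates, with disjoint neighborhoods, contributing at least $\sigma/(\kappa^2+1)$ to $\sigma$.

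Given the coordinates outside $I$, the function $F$ is additive on $I$. Its increment $\delta_i$ in coordinate $i$ depends only on the neighbors of $i$. Direct calculation gives
$$E[e^{-F/2}\mid v_{I^c}]^2=E[e^{-F}\mid v_{I^c}]\prod_{i\in I}\frac{1+\operatorname{sech}(\delta_i/2)}2 .$$
The $i$th factor is at most $1-\min\{1,\delta_i^2\}/20$. The $\delta_i$ are independent, and $|\delta_i|=d_i$ with probability at least $2^{-\kappa}$. The Cauchy-Schwarz inequality now yields (13).

Obtain $v'$ from $v$ by flipping all coordinates with $d_i<1$. Consider
$$Y=\min\{1,e^{-F(v)}\}\,I\{\xi(\bar v)\in B\}\in[0,1].$$
By (a), $E[Y]\ge\Lambda^{-2}$. We bound the contributions of three events to this expectation.

1. The event $\{F(v)>R\}$ contributes at most $e^{-R}$.
2. The event $\{\sigma>R\}$ contributes at most $e^{-\gamma R/2}$. This follows from $Y\le e^{-F(v)/2}$, (13), Jensen's inequality and $E[e^{-F(v)}]=1$.
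3. The event $\{\sigma\le R,\ F(v')-F(v)>R\}$ contributes at most $e^{-R/2}$. Indeed, condition on $\xi$ and on the coordinates with $d_i\ge1$. Then $F(v')-F(v)$ has mean zero, and flipping a remaining coordinate changes it by at most $2d_i$. The bounded differences inequality (McDiarmid 1989) gives the bound $\exp(-2R^2/\sum_{d_i<1}4d_i^2)\le e^{-R/2}$.

These contributions total at most $3\Lambda^{-5}\le\Lambda^{-2}/2$. So with probability at least $\Lambda^{-2}/2\ge e^{-R}$, we have $\xi(\bar v)\in B$, $\sigma\le R$ and $F(v')\le2R$. In that case $v'$ and $\bar v$ differ in at most $\sigma\le R$ coordinates, so $\xi(v')\in B^+$.

Since $v'$ is uniform given $\xi$, the point $\xi(v')$ has law $p$. Hence $p(B^+\cap\{f\le2R\})\ge e^{-R}$, and $p_0\ge e^{-2R}p$ on this set. $\square$

Let $G$ be a graph on the $n$ variables. A *Markov random field* on $G$ is a positive p.m.f. whose logarithm is a sum of functions, each depending on one clique. It is *pairwise* if only vertices and edges are used. The *clusters* of two solutions $x,y$ are the connected components of the subgraph induced by $\{i:x_i\ne y_i\}$. The number of solutions differing from a given one in at most $r$ clusters is
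$$V_r=V_r(G)=\sum_{U:\ G[U]\text{ has at most }r\text{ components}}(m-1)^{|U|}.$$
Splitting the clusters into two groups, and counting small sets $U$, gives
$$V_{r+s}\le V_rV_s,\qquad V_1\ge1+n(m-1),\qquad V_r\ge2^{\min\{r,n\}}. \tag{14}$$

**Theorem 5** Let $G$ be any graph, and let $\mathscr P$ consist either of all Markov random fields on $G$ or of the pairwise ones. Let $K\ge2$ and $r=\lceil\log_2K\rceil$.

(a) Let $0<\varepsilon<1/2$ and $0<\tau\le1/2-\varepsilon$. Then $Q(K,\varepsilon)\le V_r^{\,C}$, where $C$ depends only on $\tau$. The same budget suffices to sample any $g_\beta$ of a $(K,\varepsilon)$-approximable objective within $\varepsilon+2\tau$ in total variation.

(b) For $0<\varepsilon<1/2$ there are positive $c,K_0,n_0$, depending only on $\varepsilon$, such that $Q(K,\varepsilon)\ge V_r^{\,c}$ whenever $K\ge K_0$ and $n\ge n_0$.

(c) $Q(K,1/2)\ge m^n/2$.

The constants do not depend on the graph or the alphabet, and the lower bounds use only objectives with a unique maximizer. Thus global optimization under (1) costs, up to a constant power, as much as searching one neighborhood of $r$ connected changes. Part (c) shows that the surrogates must cover a strict majority of the mass.

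*Proof of Theorem 5:* **(a)** If $r\ge n$, then $V_r=|\mathbb X|$ and enumeration suffices. Otherwise we verify (C1) and (C2).

Given $p,p_0\in\mathscr P$, draw $x,y$ independently from $p$, and let $U_1,\dots,U_t$ be their clusters. Let $\xi(v)$ equal $y$ on the clusters with $v_j=1$, and $x$ elsewhere. A clique meets at most one cluster, so $\ln p\circ\xi$ and $\ln p_0\circ\xi$ are additive in $v$. This gives condition (b) of Lemma 4 with $\kappa=0$.

Additivity also shows that $p(\xi(v))p(\xi(\bar v))$ does not depend on $v$. The sets $\{(\xi(v),\xi(\bar v)):v\in\{0,1\}^t\}$ partition $\mathbb X^2$, and $p\otimes p$ is constant on each of them. Choosing $v$ uniformly therefore preserves $p\otimes p$, which is condition (a) of the lemma.

Take $\Lambda=K'$, and let $R$ be as in Lemma 4. Define $\tilde p_0$ by drawing a solution from $p_0$ and then choosing uniformly among the $V_R$ solutions that differ from it in at most $R$ clusters. Let $B^+$ consist of the solutions differing from some member of $B$ in at most $R$ clusters. Lemma 4 gives (C1) with $M=e^{3R}V_R$. Since $R=O_\tau(r)$, (14) gives $M\le V_r^{O_\tau(1)}$.

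The clique functions are spanned by the products $\prod_{i\in U}I\{x_i=y_i\}$, where $U$ is a possibly empty clique and every $y_i\ne0$. There are at most $V_1$ of these. Also $1+\ln|\mathbb X|\le V_1$. So (C2) holds with $\ell=O_\tau(V_r)$, and Theorem 3 applies.

**(b)** Put $w=\lceil\log_2(2/\varepsilon)\rceil$ and $s=\lfloor\log_2K\rfloor-w-1$. Choose $K_0$ so that $s\ge r/2$, and assume $n\ge2w$.

Every nonempty vertex set contains a vertex whose removal does not increase its number of components. Hence $V_s(G)\le m\sum_iV_s(G-i)$. Applying this $w$ times gives a set $L$ of $w$ vertices with
$$V':=V_s(G-L)\ge V_s/(nm)^w. \tag{15}$$
Let $\mathscr Y$ be the set of nonzero solutions that vanish on $L$ and whose support has at most $s$ components. Then $|\mathscr Y|=V'-1$. Define
$$H_0(x)=-|\{i\notin L:x_i\ne0\}|-|\{i\in L:x_i\notin\{0,1\}\}|.$$
Its set $Z$ of maximizers has $2^w$ elements. Put $\beta_0=2\ln|\mathbb X|$. For $y\in\mathscr Y$, let $H_y$ agree with $H_0$ except that $H_y(y)=(\ln2)/\beta_0$. Then $y$ is the unique maximizer of $H_y$. We verify (1) for this objective.

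For $\beta\le\beta_0$, take the product distribution $p\propto e^{\beta H_0}$. Since $H_y\ge H_0$, we have $g_\beta\le p$ away from $y$. Moreover, $g_\beta(y)\le2^{1-w}\le\varepsilon$.

For $\beta\ge\beta_0$, the mass outside $Z\cup\{y\}$ is at most $1/|\mathbb X|\le\varepsilon$. Take the pairwise field $p(x)\propto|\mathbb X|^{-\nu(x)}$, where $\nu(x)$ counts:

- variables $i\in L$ with $x_i\notin\{0,1\}$;
- variables $i\notin L$ with $x_i\notin\{0,y_i\}$;
- edges inside the support of $y$ at which exactly one endpoint has $x_i=0$.

The set $\{\nu=0\}$ contains $Z\cup\{y\}$ and has at most $2^{w+s}$ elements. All other solutions contribute at most one to the normalizing constant. So $p\ge2^{-w-s-1}\ge1/K$ on $Z\cup\{y\}$, and (1) holds.

An algorithm behaves identically on $H_0$ and $H_y$ until it evaluates $y$. With budget $q$, its success probability averaged over $y\in\mathscr Y$ is thus at most $q/|\mathscr Y|$. Hence $Q(K,\varepsilon)\ge(V'-1)/2$.

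Finally, $V'\ge(n-w)(m-1)\ge nm/4$. By (14) and (15), $V_r\le V_s^2\le(V'(4V')^w)^2$. This proves (b) for sufficiently large $n_0$.

**(c)** Let $H(x)=I\{x=y\}$. If $g_\beta(y)\le1/2$, then $p=u$ satisfies (1). Otherwise any positive product p.m.f. with $p(y)\ge1/2$ does. The preceding averaging argument applies with $y$ ranging over $\mathbb X$. $\square$

MARS measures the fit of a surrogate by KL divergence. Let $Q_{KL}(D)$ be defined like $Q$, with (1) replaced by $\mathscr D(g_\beta|p)\le D$.

**Corollary 6** For the families of Theorem 5 and every $D\ge0$, we have $Q_{KL}(D)\le V_{\lceil D\rceil+1}^{\,C}$ with an absolute constant $C$. If $m$ is fixed, $n$ is sufficiently large and $D\ge40\ln n$, then also $Q_{KL}(D)\ge V_{\lceil D\rceil+1}^{1/4}$.

*Proof.* The negative part of $\ln(g/p)$ has $g$-expectation at most one. By Markov's inequality, $\mathscr D(g|p)\le D$ therefore implies (1) with $K=e^{(D+1)/\varepsilon}$. The upper bound follows from Theorem 5(a) with $\varepsilon=\tau=1/4$, together with (14).

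For the lower bound, use the objectives $H_y$ and the same surrogates as above, now with $w=\lceil3\log_2n\rceil$ and $s=\lfloor D\rfloor$. For $\beta\le\beta_0$,
$$\mathscr D(g_\beta|p)\le g_\beta(y)\ln\frac1{p(y)}\le2^{1-w}(\ln|\mathbb X|+\beta_0n)\le1.$$
For $\beta\ge\beta_0$, we have $\max_x\ln(1/p(x))=O(n^3)$, so
$$\mathscr D(g_\beta|p)\le(w+s+1)\ln2+O(n^3/|\mathbb X|)\le D.$$
For large $n$, we have $(nm)^w\le e^{5\ln^2n}$ and $V_s\ge\binom n{\lfloor40\ln n\rfloor}\ge e^{20\ln^2n}$. Hence (15) gives $Q_{KL}(D)\ge(V'-1)/2\ge V_s^{1/2}$. Now apply (14). $\square$

Lemma 4 also applies when the structure of the surrogate is unknown. Call a Bayesian network *$d$-shallow* if every variable has at most $d$ ancestors and at most $d$ descendants, counting itself.

**Theorem 7** Let $\mathscr P$ consist of all positive $d$-shallow Bayesian networks on $\mathbb X$. The network in (1) may change with $\beta$. Then Theorem 5 holds with $V_r$ replaced by
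$$V_r^\circ=\sum_{i\le r}\binom ni(m-1)^i,$$
and with $C$ depending also on $d$.

*Proof.* The family contains all positive product p.m.f.s, and $V_r^\circ$ is the value of $V_r$ for the graph without edges. This gives the lower bounds.

For the upper bound we may assume $r<n$. Sample from $p$ in topological order, using one independent uniform seed per variable. Draw two independent seed vectors, and let $\xi(v)$ be the solution obtained when $v_i$ selects which seed is used for variable $i$. Condition (a) of Lemma 4 holds.

Each seed affects at most $d$ variables, and each variable depends on at most $d$ seeds. The function $\ln(p/p_0)$ is a signed sum of the log conditional probabilities of two networks. Each term involves at most $d$ variables, and each variable occurs in at most $2d$ terms. So condition (b) holds with $\kappa=2d^4$.

Take $\Lambda=K'$. Changing $R$ seeds changes at most $dR$ variables. Uniform mutation within Hamming distance $dR$ therefore gives (C1) with $M=e^{3R}V_{dR}^\circ$.

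There are at most $n^{nd}$ network structures. For each one, the functions $\ln p$ lie in a space of dimension at most $nm^d$. By (14), both $M$ and an admissible $\ell$ are at most $(V_r^\circ)^{O_{d,\tau}(1)}$. Theorem 3 completes the proof. $\square$

## 5 EXAMPLES

Fix $m$, $\varepsilon\in(0,1/2)$ and $K\ge K_0$. By Theorem 5 and (14), the complexity is polynomial in $n$ exactly when $V_1$ is.

| Surrogate family | $V_1$ | Evaluations |
|---|---|---|
| Products, as in MARS-SA | $1+n(m-1)$ | $n^{\Theta(1)}$ |
| Binary first-order Markov chains | $1+n(n+1)/2$ | $n^{\Theta(1)}$ |
| First-order chains with $m\ge3$ | at least $(m-1)^n$ | $e^{\Theta(n)}$ |
| Binary second-order chains, stars, balanced binary trees, square grids | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |

Each graph in the last row has a connected set with $\Omega(n)$ outside neighbors, and any subset of these neighbors can be added to it.

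For a general graph whose largest component has $s$ vertices, $(m-1)^s\le V_1\le nm^s$. When $m\ge3$, the complexity is therefore polynomial if and only if $s=O(\ln n)$.

Theorem 7 allows connected models on any alphabet. For example, put an independent variable at each vertex of a square grid, and give each edge a variable whose parents are its two endpoints. This network is 5-shallow, so the complexity is polynomial even if the arrangement of the variables is unknown. Enlarging the family to all Markov random fields on the associated undirected graph makes the complexity exponential.

## 6 CONCLUSIONS

For every Markov random field family, the cost of optimizing an objective that satisfies (1), with fixed $\varepsilon\in(0,1/2)$ and sufficiently large $K$ and $n$, is a constant power of one neighborhood size. Stochastic averaging with one evaluation per iteration attains this bound once screening, a covering fit and mutation are added. The same algorithm handles shallow Bayesian networks of unknown structure.

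These results do not assert that the original MARS-SA attains the bounds. The exponents in our upper bounds are large, and the fit in Step 3 may be computationally hard. Attaining the same evaluation bounds with comparable running time remains open.
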